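\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\clip}{clip}

\title{Lower Bounds for Contractive Stochastic Approximation\\ with Controlled Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case error of contractive stochastic approximation with stepsize $a$ is shown to be of order $\min\{1,\sqrt{a\tau}+aL\tau^2\}$ when the Markov noise has hitting time $\tau$ and its kernel is $L$-Lipschitz in the iterate. The quadratic term is attained by a six-state chain, and it survives every choice of non-increasing stepsizes and of iterate averaging. For kernels with a common stationary distribution and a spectral gap, it is capped at $\sqrt{ad\tau}$ in dimension $d\geq L$. This cap is also sharp.
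\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation; controlled Markov noise; hitting time; lower bounds

\section{Introduction}\label{sec-intro}

Finite time guarantees for stochastic approximation now come in many forms. For contractive maps they include concentration bounds valid for all time, or from some time on \citep{CBD,CMZ,AMZ}. A complementary line of work asks how much Markov noise must cost. For a chain that runs independently of the algorithm, it gives lower bounds on the number of samples that are \textit{linear} in a mixing or hitting time, often with matching algorithms. See, e.g., \citet{Duchi,Nagaraj,Beznosikov,Even,Sarkar}.

\citet{CBD} allow the noise to be \textit{controlled}: its kernel is an $L$-Lipschitz function of the iterate. Their error bound contains a term $a(n_0)c_1/(1-\alpha)$. Their Remark 2 relates $c_1$ to the mean hitting time $\tau$ of a fixed state and leaves the precise dependence open. Following the constants through their Appendix B gives $c_1=O(\tau+L\tau^2)$ in fixed dimension. The second factor of $\tau$ comes from the regularity in the iterate of the solution of a Poisson equation, which is the standard tool for controlled noise \citep{Benveniste,Fort,Karimi}. Concentration bounds for such noise have since been developed further \citep{Singh,LiLuoZhang}. But we know of no lower bound showing that the second factor is anything more than an artifact of the proofs.

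The present work determines the dependence on $\tau$ and $L$ up to constants. With the best non-increasing stepsizes and the best averaging of iterates, mean error $\varepsilon$ takes
\[
\Theta\left(\frac{\tau}{\varepsilon^2}+\frac{L\tau^2}{\varepsilon}\right)
\]
steps in the worst case. The lower bound holds for a plain running average driven by six states, although every frozen kernel gives that average the same limit. We then consider kernels that share one stationary distribution, as in adaptive Markov chain Monte Carlo. Here the answer changes, and it involves the \textit{dimension} $d$ of the iterate. For $L=1$ and bounded $d$, the quadratic term disappears. As $d$ grows it returns, and the exact interpolation is $\min\{aL\tau^2,\sqrt{ad\tau}\}$.

The closest earlier result on the effect of control is that of \citet{Allmeier}. They expand the bias of a fixed smooth scheme to first order as the stepsize $a$ tends to zero. In that limit the bias is negligible next to the fluctuations, which are of order $\sqrt a$. A large first order coefficient therefore gives no lower bound on the error beyond the usual one. Indeed, Remark 3 below exhibits a scheme whose coefficient is at least of order $L\tau^2$ and whose error is $O(\sqrt{a\tau})$ at every stepsize. Our lower bounds are non-asymptotic and cover the range in which the bias dominates.

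Several ideas are borrowed. The examples compare the present position with a remembered one, as in run-and-tumble models of chemotaxis \citep{deGennes}. That switching among dynamics with no favourable drift can create one is familiar from Parrondo's games \citep{Harmer}. The cap $\sqrt{ad\tau}$ was suggested by the principle of \citet{Landauer}: sustaining a bias requires erasing information, and the iteration erases only what it loses in volume, about $ad$ per step. Its proof extends the $L^2$ operator method of \citet{Lezaud} and \citet{Fan} to the joint space of iterate and chain. Our general upper bound follows the Poisson equation approach of \citet{CBD}, combined with an exponential supermartingale of the type used by \citet{DV}.

Section \ref{sec-main} states the results and Section \ref{sec-proof} proves them. Section \ref{sec-conseq} draws consequences for sample complexity, and Section \ref{sec-apps} translates the main example to TD(0). Open points are listed in the last section. Appendix A proves an operator inequality and Appendix B collects routine estimates.

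Throughout, $\|\cdot\|$ is the Euclidean norm on $\R^d$, $\B$ is its closed unit ball and $e_1,\ldots,e_d$ is the standard basis. Components are written $x(\ell)$ and $f^\ell(\cdot)$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the parameters $\alpha,L_3$ below. We write $A\asymp A'$ if $cA'\leq A\leq CA'$.

\section{Main Results}\label{sec-main}

We use the setting of \citet{CBD} with the Euclidean norm. Their Lemma 1 confines the iterates to a ball, which we rescale to $\B$. The iteration is
\begin{equation}\label{iteration}
x_{n+1}=x_n+a(n)\big(F(x_n,Y_n)-x_n+M_{n+1}\big),\quad n\geq0,
\end{equation}
with $x_0\in\B$ and with $(x_n,Y_n,M_n)$ adapted to a filtration $\{\cF_n\}$. The assumptions are:
\begin{itemize}
\item $\{Y_n\}$ takes values in a finite set $S$, and $P(Y_{n+1}=j|\cF_n)=p_{x_n}(j|Y_n)$. Each matrix $P_x=[p_x(j|i)]$ is irreducible, with stationary distribution $\pi_x$, and
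\begin{equation}\label{lip}
\sum_j|p_x(j|i)-p_z(j|i)|\leq L\|x-z\|\quad\forall\ i,x,z.
\end{equation}
There is a state $i_0$ such that the chain with any \textit{frozen} kernel $P_x$, started at any $i$, satisfies
\begin{equation}\label{hit}
E_i\big[\min\{k\geq1:Y_k=i_0\}\big]\leq\tau.
\end{equation}
\item $E[M_{n+1}|\cF_n]=0$ and $F(x_n,Y_n)+M_{n+1}\in\B$ a.s.
\item Each $F(\cdot,i):\B\to\B$ is $L_3$-Lipschitz. For some $\alpha\in(0,1)$ and $x^*\in\B$, and all $w,x,z\in\B$,
\begin{equation}\label{contraction}
\Big\|\sum_i\pi_w(i)\big(F(x,i)-F(z,i)\big)\Big\|\leq\alpha\|x-z\|,\qquad\sum_i\pi_w(i)F(x^*,i)=x^*.
\end{equation}
\item The stepsizes $a(n)\in(0,1]$ are deterministic and non-increasing. They may be constant.
\end{itemize}
Let $\cC=\cC(d,\tau,L)$ be the class of all such schemes. Let $\cC_0$ be the subclass in which $M_n\equiv0$, the distribution $\pi_x=\pi$ does not depend on $x$, and
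\begin{align}
\Var_\pi(P_xh)&\leq(1-1/\tau)\Var_\pi(h)&&\forall\ x,\ h:S\to\R,\label{gap}\\
|p_x(j|i)-p_z(j|i)|&\leq L\,\pi(j)\|x-z\|&&\forall\ i,j,x,z.\label{lipdens}
\end{align}
Condition (\ref{gap}) is a spectral gap condition that does not require reversibility. Condition (\ref{lipdens}) is the version of (\ref{lip}) for transition densities, and implies it.

For a constant stepsize $a(n)\equiv a$, define the worst-case steady state error
\[
\cE(a)=\sup_{\cC}\ \limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}E\|x_k-x^*\|,
\]
and define $\cE_0(a)$ likewise with $\cC_0$ in place of $\cC$. For a horizon $n\geq1$, define
\[
\cE^*(n)=\inf\ \sup_{\cC}\ E\|\bar x_n-x^*\|,\qquad\bar x_n=\sum_{k=0}^n\theta_kx_k.
\]
The infimum is over all stepsizes as above and all deterministic weights $\theta_k\geq0$ with sum one. Both may be tuned to $n,d,\tau,L$. This covers the last iterate as well as Polyak--Ruppert and tail averages.

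\begin{theorem}\label{thm-main}
Let $d\geq2$, $\tau\geq16$ and $L\geq0$. Then for all $a\in(0,1]$ and $n\geq1$:
\begin{enumerate}[(a)]
\item $\cE(a)\asymp\min\big\{1,\ \sqrt{a\tau}+aL\tau^2\big\}$.
\item $\cE^*(n)\asymp\min\big\{1,\ \sqrt{\tau/n}+L\tau^2/n\big\}$.
\item If $L\leq d$, then $\cE_0(a)\asymp\min\big\{1,\ \sqrt{a\tau}+aL\tau^2,\ \sqrt{ad\tau}\big\}$.
\end{enumerate}
The lower bounds hold with absolute constants, for schemes with $M_n\equiv0$ and $F(x,i)$ independent of $x$. In (a) and (b), six states suffice.
\end{theorem}

The upper bounds come from the following concentration result. Let $\mu=1-\alpha$ and
\[
b_k(n)=\sum_{m=k}^na(m),\qquad\beta_{n_0}(n)=\max_{n_0\leq k<n}\ a(k)\prod_{m=k+1}^{n-1}(1-\mu a(m)).
\]

\begin{theorem}\label{thm-conc}
Let $n>n_0\geq0$ and $\delta>0$.
\begin{enumerate}[(a)]
\item For a scheme in $\cC$, the inequality
\begin{equation}\label{conc-a}
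\|x_n-x^*\|\leq e^{-\mu b_{n_0}(n-1)}\|x_{n_0}-x^*\|+\delta+C\Big(\sqrt{a(n_0)\tau}+a(n_0)L\tau^2\Big)
\end{equation}
fails with probability at most $2e^{-c\delta^2/(\tau\beta_{n_0}(n))}$. Hence it holds for all $n>n_0$ together with probability at least $1-2\sum_{m>n_0}e^{-c\delta^2/(\tau\beta_{n_0}(m))}$.
\item For a scheme in $\cC_0$ with $a(n_0)\leq1/(2+2L_3)$, the inequality
\begin{equation}\label{conc-b}
\|x_n-x^*\|\leq e^{-\mu b_{n_0}(n-1)}\|x_{n_0}-x^*\|+\delta+C\sqrt{a(n_0)}
\end{equation}
fails with probability at most $\pi_{min}^{-1/2}\,e^{CH-c\delta^2/(\tau\beta_{n_0}(n))}$, where $\pi_{min}=\min_i\pi(i)$ and
\begin{equation}\label{H}
H=(d+L)\,b_{n_0}(n-1)+d\log\frac{2}{a(n)}.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1:} Take $L=1$. By Theorem \ref{thm-main}(b), the error can stay of order one for $\tau^2$ steps, and the quadratic term dominates until $n$ is of order $\tau^3$. Without control, the error starts to fall after order $\tau$ steps.

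\medskip
\noindent\textbf{Remark 2:} In the six-state example every stationary probability is at least $1/16$, and (\ref{gap}) and (\ref{lipdens}) hold with $\pi_x$ in place of $\pi$. So its mixing and relaxation times are also $O(\tau)$. It fails to belong to $\cC_0$ only because $\pi_x$ varies. As usual for worst-case bounds, its two real parameters are chosen after the stepsizes, the weights and the horizon.

\section{Proof of the Main Theorems}\label{sec-proof}

\subsection{Lower bounds}

Put $q=8/\tau\leq1/2$. All our examples are running averages
\begin{equation}\label{average}
x_{n+1}=x_n+a(n)\big(f(Y_n)-x_n\big),\qquad x_0=f(Y_0),
\end{equation}
with $\|f(i)\|=1$ and $\sum_i\pi_x(i)f(i)=0$ for all $x$. Thus (\ref{contraction}) holds for every $\alpha$, with $x^*=0$. Unrolling (\ref{average}) gives deterministic weights such that
\begin{equation}\label{unroll}
\bar x_n=w_{-1}x_0+\sum_{k=0}^{n-1}w_kf(Y_k),\qquad w_k\geq0,\quad\sum_{k=-1}^{n-1}w_k=1,\quad w_k\leq a(k)\ \ (k\geq0).
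\end{equation}

The first two examples share a design. There are two \textit{output} states $s=\pm1$, with $f(s)=se_d$. There are also \textit{probe} states $(\sigma,\ell)$, where $\sigma=\pm1$ is a direction and $\ell$ is a label from a finite set. In these, $f^d=0$. The chain starts in the output state $+1$. It stays where it is with probability $1-q$, and its other transitions are
\begin{equation}\label{design}
p_x\big((\sigma,\ell)\,|\,s\big)=\frac q2\,\nu_x(\ell),\qquad p_x\big(s\,|\,(\sigma,\ell)\big)=\frac q2\big(1+s\rho_x(\sigma,\ell)\big).
\end{equation}
Here $\nu_x$ is a strictly positive probability vector, and
\begin{equation}\label{fair}
|\rho_x|\leq\frac12,\qquad\sum_{\sigma,\ell}\nu_x(\ell)\rho_x(\sigma,\ell)=0.
\end{equation}
Condition (\ref{fair}) makes the output a fair sign when $x$ is frozen. It will cease to be fair when $x$ moves during the probe.

\begin{lemma}\label{lem-design}
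Each kernel (\ref{design}) is irreducible, with $\pi_x(s)=1/4$ and $\pi_x(\sigma,\ell)=\nu_x(\ell)/4$. It satisfies (\ref{hit}), and it satisfies (\ref{gap}) with respect to $\pi_x$.
\end{lemma}

This is checked in Appendix B. We realize the chain by independent variables $\zeta_m,\sigma_m,U_m$, $m\geq0$, used for the transition from time $m$ to $m+1$. The Bernoulli$(q)$ variable $\zeta_m$ decides whether the chain jumps. The fair sign $\sigma_m$ is the direction if a probe is entered. The uniform variable $U_m$ selects the label or the output.

Fix a time $k$. For $0\leq t_1<t_2<k$, let $A(t_1,t_2)$ be the event that $Y_{t_1}$ is an output state and that $t_1,t_2$ are the last two indices $m<k$ with $\zeta_m=1$. This event depends only on $\{\zeta_m\}$. On it, the chain occupies one probe state $(\sigma,\ell)$ at times $t_1+1,\ldots,t_2$, so
\begin{equation}\label{probe}
x_{t_2}=(1-h)x_{t_1+1}+hf(\sigma,\ell),\qquad h=1-\prod_{m=t_1+1}^{t_2-1}(1-a(m)).
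\end{equation}
Note that $x_{t_1+1}$ is determined before $(\sigma,\ell)$ is drawn. Since the stepsizes are non-increasing,
\begin{equation}\label{h-lower}
h\geq1-e^{-a(k)/q}\geq\tfrac12\min\{1,a(k)/q\}\qquad\text{if }t_2-t_1-1\geq1/q.
\end{equation}
Let $\bar\rho(t_1,t_2)=E[\rho_{x_{t_2}}(Y_{t_2})\,|\,A(t_1,t_2)]$. In the next lemma, expectations may include an average over parameters of the kernel, drawn independently of everything else.

\begin{lemma}\label{lem-reduce}
Let $\varrho\in[0,1]$. Suppose that $\bar\rho(t_1,t_2)\geq0$ for all $t_1<t_2<k$, and that $\bar\rho(t_1,t_2)\geq\varrho$ whenever $t_2-t_1-1\geq1/q$. Then $E[f^d(Y_k)]\geq2^{-13}\varrho$.
\end{lemma}
\begin{proof}
The chain is in an output state exactly when it has jumped an even number of times. Hence
\[
E[f^d(Y_k)]=(1-q)^k+\sum_{t_1<t_2<k}P(A(t_1,t_2))\,\bar\rho(t_1,t_2).
\]
Also, $Y_{t_1}$ is an output state with probability $\frac12(1+(1-2q)^{t_1})\geq\frac12$. So $P(A(t_1,t_2))\geq\frac12q^2(1-q)^{k-t_1}$.

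Let $N=\lceil1/q\rceil$. Since $1-q\geq4^{-q}$ and $qN\leq3/2$, we have $(1-q)^{4N}\geq2^{-12}$. If $k\leq4N$, the first term gives the claim. Otherwise keep the $N^2$ pairs with $k-4N\leq t_1<k-3N$ and $k-2N\leq t_2<k-N$. Each contributes at least $2^{-13}q^2\varrho$.
\end{proof}

\noindent\textbf{Example 1 (memory in the chain).} The labels are $\ell=\pm1$ and $f(\sigma,\ell)=\sigma e_1$, so there are six states. Let $\Lambda=L/(2q)$. For a frequency $\omega\in[0,\Lambda]$ and a phase $\varphi\in[0,2\pi]$, put $\vartheta(x)=\omega x(1)+\varphi$ and
\begin{equation}\label{ex1}
\nu_x(\ell)=\frac12\Big(1+\frac\ell2\cos\vartheta(x)\Big),\qquad
\rho_x(\sigma,\ell)=\frac15\Big(\ell-\frac12\cos\vartheta(x)\Big)\big(\sigma\sin\vartheta(x)-\cos\vartheta(x)\big).
\end{equation}
The label has mean $\frac12\cos\vartheta(x)$ under $\nu_x$, and $|\rho_x|\leq3\sqrt2/10$. So (\ref{fair}) holds. Condition (\ref{lip}) is checked in Appendix B. The scheme therefore belongs to $\cC$ for every $(\omega,\varphi)$.

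\begin{lemma}\label{lem-ex1}
Let $L\tau\geq1$, and let $(\omega,\varphi)$ be uniform on $[0,\Lambda]\times[0,2\pi]$. Then for all $k\geq0$,
\[
E[f^d(Y_k)]\geq c\min\{1,\ a(k)L\tau^2\}.
\]
\end{lemma}
\begin{proof}
The sequence $\{x_m(1)\}$ is a function of $\{\zeta_m,\sigma_m\}$ alone. In particular it depends neither on the labels nor on $(\omega,\varphi)$. Work on $A(t_1,t_2)$ and write $\vartheta_j=\vartheta(x_{t_j})$. We average $\rho_{x_{t_2}}(\sigma,\ell)$ over $\ell$, $\varphi$, $\sigma$ and $\omega$ in turn.

The label was drawn from $\nu_{x_{t_1}}$, so the average over $\ell$ is
\[
\frac1{10}(\cos\vartheta_1-\cos\vartheta_2)(\sigma\sin\vartheta_2-\cos\vartheta_2).
\]
With $\Delta=x_{t_2}(1)-x_{t_1}(1)$, the average of this over $\varphi$ is
\[
\frac1{20}\big(1+\sigma\sin\omega\Delta-\cos\omega\Delta\big).
\]
By (\ref{probe}), $\Delta=\Delta_0+\sigma h$, where $\Delta_0$ is independent of $\sigma$. The average over $\sigma$ is therefore
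\[
\frac1{20}\Big(1+\cos(\omega\Delta_0)(\sin\omega h-\cos\omega h)\Big)\ \geq\ \frac1{20}\big(1-|\sin\omega h-\cos\omega h|\big).
\]

To average over $\omega$, let $I(z)=\int_0^z(1-|\sin y-\cos y|)\,dy$. The integrand equals $1-\sqrt{1-\sin2y}$ and has period $\pi$. It is positive on $(0,\pi/2)$ and negative on $(\pi/2,\pi)$, and $I(\pi)=\pi-2\sqrt2>0$. Hence $I(z)>0$ for all $z>0$. Moreover $I(z)\sim z^2/2$ as $z\downarrow0$, and $I(z)/z\to I(\pi)/\pi$ as $z\uparrow\infty$. By continuity, $I(z)/z\geq c\min\{1,z\}$ for an absolute constant $c>0$. It follows that
\[
\bar\rho(t_1,t_2)\geq c\min\{1,\Lambda h\}\geq0.
\]
Since $\Lambda=L\tau/16\geq1/16$ and $\Lambda/q=L\tau^2/128$, the claim follows from (\ref{h-lower}) and Lemma \ref{lem-reduce}.
\end{proof}

\noindent\textbf{Example 2 (memory in the iterate).} Let $a(n)\equiv a\leq q$. The labels are $\ell\in\{1,\ldots,d-1\}$, $\nu_x$ is uniform, and $f(\sigma,\ell)=\sigma e_\ell$. With $\clip(y)=\max\{-1,\min\{y,1\}\}$, put
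\begin{equation}\label{ex2}
\rho_x(\sigma,\ell)=\frac\sigma2\clip\big(\omega x(\ell)\big),\qquad\omega=\min\Bigg\{\frac Lq,\ \sqrt{\frac{(d-1)q}{32a}}\Bigg\}.
\end{equation}
Then (\ref{fair}) holds because $\rho_x$ is odd in $\sigma$, and $\pi_x$ does not depend on $x$. The only entries of $P_x$ that vary lead to an output state $s$. They are Lipschitz with constant $q\omega/4\leq L\pi(s)$. So the scheme belongs to $\cC_0$.

\begin{lemma}\label{lem-ex2}
In Example 2, $E[f^d(Y_k)]\geq c\min\{1,\ aL\tau^2,\ \sqrt{ad\tau}\}$ for all $k\geq0$.
\end{lemma}
\begin{proof}
Let a prime denote projection on the first $d-1$ coordinates. Different probes have independent directions, and $f'=0$ in output states. So only the event of no jump between times $m$ and $t$ contributes to $E\langle f'(Y_m),f'(Y_t)\rangle$, which is thus at most $(1-q)^{|m-t|}$. Since $x_0'=0$,
\[
E\|x'_{t_1+1}\|^2\leq\sum_{m,t\leq t_1}a^2(1-a)^{2t_1-m-t}(1-q)^{|m-t|}\leq\frac{2a}q.
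\]
The pair $(x_{t_1+1},Y_{t_1})$ is independent of $\zeta_{t_1},\zeta_{t_1+1},\ldots$, and $Y_{t_1}$ is an output state with probability at least $1/2$. Conditioning on $A(t_1,t_2)$ therefore at most doubles this bound.

Now condition on $A(t_1,t_2)$. By (\ref{probe}), $x_{t_2}(\ell)=y+\sigma h$ with $y=(1-h)x_{t_1+1}(\ell)$. The label is uniform and independent of $x_{t_1+1}$, so $E[y^2]\leq4a/((d-1)q)$. By Markov's inequality and the choice of $\omega$, we have $\omega|y|\leq1/2$ with probability at least $1/2$. Averaging over $\sigma$ gives
\[
\bar\rho(t_1,t_2)=\frac14E\big[\clip(\omega y+\omega h)-\clip(\omega y-\omega h)\big]\geq\frac18\min\{1,2\omega h\}.
\]
Here we used that the bracket is never negative, and is at least $\min\{1,2\omega h\}$ when $\omega|y|\leq1/2$. Finally, $\omega a/q=\min\{aL/q^2,\sqrt{a(d-1)/(32q)}\}$. Apply (\ref{h-lower}) and Lemma \ref{lem-reduce}.
\end{proof}

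\noindent\textbf{Example 3 (no control).} This standard example supplies the square root terms. Let $S=\{\pm1\}$, $f(i)=ie_1$ and $Y_0=1$. At each step, with probability $q$, the state is replaced by a fresh fair sign. The hitting times are at most $2/q$, and variances contract by the factor $(1-q)^2$. So the scheme is in $\cC_0$.

The replacement times divide time into blocks. Let $W_0,W_1,\ldots$ be the total weights of these blocks in (\ref{unroll}), with $w_{-1}$ assigned to time $0$. Given the blocks, symmetry shows that $|\bar x_n(1)|$ has the law of $|\sum_j\sigma_jW_j|$ for independent fair signs $\sigma_j$. By Khintchine's inequality, its conditional mean is at least $(\sum_jW_j^2/3)^{1/2}$.

Suppose that some window of $m$ consecutive times carries weight at least $1/2$. If $N$ blocks meet the window, then $\sum_jW_j^2\geq1/(4N)$, and $E[N]\leq1+qm$. Jensen's inequality gives
\begin{equation}\label{ex3}
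E\|\bar x_n\|\geq\big(12(1+qm)\big)^{-1/2}\geq c\min\{1,\sqrt{\tau/m}\}.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm-main}]
Taking $m=n$ in (\ref{ex3}) gives $\cE^*(n)\geq c\min\{1,\sqrt{\tau/n}\}$. For the last iterate with constant stepsize, the last $m=\lceil1/a\rceil$ times carry weight at least $1-1/e$. This gives $\cE(a)\geq\cE_0(a)\geq c\min\{1,\sqrt{a\tau}\}$. These bounds settle all three parts when $L\tau<1$, and part (c) when $a>q$. In the remaining cases it suffices to produce the terms involving $L$, since a maximum of two numbers is at least half their sum.

For (b), use Example 1 with random $(\omega,\varphi)$. By (\ref{unroll}), Lemma \ref{lem-ex1} and $x_0(d)=1$,
\[
E[\bar x_n(d)]\geq w_{-1}+c\sum_{k=0}^{n-1}w_k\min\{1,w_kL\tau^2\}.
\]
The indices $k\geq0$ with $w_k<1/(2n)$ carry total weight less than $1/2$. So the right side is at least $c\min\{1,L\tau^2/n\}$. The same bound then holds for some fixed $(\omega,\varphi)$.

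For (a), Lemma \ref{lem-ex1} gives $E[x_k(d)]\geq c\min\{1,aL\tau^2\}$ for all $k$. Apply the reverse Fatou lemma to the integral over $(\omega,\varphi)$. It shows that $\limsup_n\frac1n\sum_{k<n}E[x_k(d)]$ obeys the same bound for some fixed $(\omega,\varphi)$.

For (c), Lemma \ref{lem-ex2} gives $E[x_k(d)]\geq c\min\{1,aL\tau^2,\sqrt{ad\tau}\}$ for all $k$.
\end{proof}

\subsection{Concentration bounds}

We first reduce both parts of Theorem \ref{thm-conc} to a scalar sum. For $\kappa>0$, let $R(x)=(\|x-x^*\|^2+\kappa^2)^{1/2}$. Its gradient has norm at most $1$ and is $(1/\kappa)$-Lipschitz. Define
\[
\hat g(x,i)=\langle\nabla R(x),F(x,i)\rangle,\qquad g(x,i)=\hat g(x,i)-\sum_j\pi_x(j)\hat g(x,j).
\]
Then $|g|\leq2$, and $\hat g(\cdot,i)$ is Lipschitz with constant $G=L_3+1/\kappa$. Write $g_k=g(x_k,Y_k)$ and $D_{k+1}=\langle\nabla R(x_k),M_{k+1}\rangle$.

Let $\bar F(x)=\sum_i\pi_x(i)F(x,i)$. By (\ref{contraction}), $\|\bar F(x)-x^*\|\leq\alpha\|x-x^*\|$, so
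\[
\langle\nabla R(x),\bar F(x)-x\rangle\leq-\mu\|x-x^*\|^2/R(x)\leq-\mu(R(x)-\kappa).
\]
Since $\|x_{k+1}-x_k\|\leq2a(k)$, Taylor's formula yields
\begin{equation}\label{onestep}
R(x_{k+1})-\kappa\leq(1-\mu a(k))(R(x_k)-\kappa)+a(k)\Big(g_k+D_{k+1}+\frac{2a(k)}\kappa\Big).
\end{equation}

From here on, sums over $k$ run over $n_0\leq k<n$, and $w_k=a(k)\prod_{m=k+1}^{n-1}(1-\mu a(m))$. Write $\beta=\beta_{n_0}(n)=\max_kw_k$. Then
\begin{equation}\label{weights}
\beta\leq a(n_0),\qquad\sum_kw_k\leq\frac1\mu,\qquad\sum_kw_k^2\leq\frac\beta\mu,\qquad\sum_{k=n_0}^{n-2}|w_{k+1}-w_k|\leq2a(n_0).
\end{equation}
The second bound follows by telescoping. The last holds because $w_k$ is the product of a non-increasing sequence in $[0,a(n_0)]$ and a non-decreasing one in $[0,1]$. Iterating (\ref{onestep}) and using $R(x)-\kappa\leq\|x-x^*\|\leq R(x)$, we get
\begin{equation}\label{reduction}
\|x_n-x^*\|\leq e^{-\mu b_{n_0}(n-1)}\|x_{n_0}-x^*\|+\kappa+\frac{2a(n_0)}{\mu\kappa}+\sum_kw_k(g_k+D_{k+1}).
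\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-conc}(a)]
We may assume $a(n_0)\tau\leq1$, as otherwise (\ref{conc-a}) is trivial. Take $\kappa=\sqrt{a(n_0)\tau}$. Let $V(x,\cdot)$ solve the Poisson equation $V-P_xV=g(x,\cdot)$ with $V(x,i_0)=0$. By Appendix B,
\begin{equation}\label{poisson}
|V|\leq2\tau,\qquad|V(x,i)-V(z,i)|\leq2\tau(G+2L\tau)\|x-z\|.
\end{equation}

First let $0\leq\lambda\leq1/(4\tau\beta)$, and put $u_k=1+\lambda w_kV\in[1/2,3/2]$. Then
\[
E\left[\frac{u_k(x_k,Y_{k+1})}{u_k(x_k,Y_k)}\,\Big|\,\cF_k\right]=1-\frac{\lambda w_kg_k}{u_k(x_k,Y_k)}\leq\exp\big(-\lambda w_kg_k+8\tau\lambda^2w_k^2\big).
\]
Successive conditioning gives
\[
E\Bigg[\exp\Big(\lambda\sum_kw_kg_k\Big)\prod_k\frac{u_k(x_k,Y_{k+1})}{u_k(x_k,Y_k)}\Bigg]\leq e^{8\tau\beta\lambda^2/\mu}.
\]
In the product, pair each numerator with the next denominator. The logarithm is $2$-Lipschitz on $[1/2,3/2]$. By (\ref{poisson}), the logarithm of the product therefore has absolute value at most
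\[
2\lambda\Bigg(2\tau\Big(w_{n_0}+w_{n-1}+\sum_{k=n_0}^{n-2}|w_{k+1}-w_k|\Big)+4\tau(G+2L\tau)\sum_kw_ka(k)\Bigg).
\]
By (\ref{weights}), this is at most $\lambda\Gamma$, where $\Gamma=C\big(\sqrt{a(n_0)\tau}+a(n_0)L\tau^2\big)$. Hence
\[
E\Big[\exp\Big(\lambda\sum_kw_kg_k\Big)\Big]\leq\exp\big(\lambda\Gamma+8\tau\beta\lambda^2/\mu\big).
\]
This also holds for $\lambda>1/(4\tau\beta)$, because then $\lambda\sum_kw_kg_k\leq2\lambda/\mu\leq8\tau\beta\lambda^2/\mu$.

By Chernoff's bound, $\sum_kw_kg_k>\Gamma+\delta/2$ has probability at most $e^{-c\delta^2/(\tau\beta)}$. Since $|D_{k+1}|\leq2$, the Azuma--Hoeffding inequality bounds the probability of $\sum_kw_kD_{k+1}>\delta/2$ by $e^{-c\delta^2/\beta}$. Substitute both in (\ref{reduction}). A union bound gives the statement for all $n$.
\end{proof}

For part (b) we avoid the Poisson equation. A transition of the chain preserves the product of Lebesgue measure and $\pi$, however the kernel depends on $x$. An update of the iterate compresses that measure by a factor of at most $e^{Cda(k)}$. The next lemma combines these two facts.

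\begin{lemma}\label{lem-volume}
Under the hypotheses of Theorem \ref{thm-conc}(b), take $\kappa=\sqrt{a(n_0)}$. For any deterministic $\lambda_k\geq0$,
\[
E\Big[\exp\Big(\sum_k\lambda_kg_k\Big)\Big]\leq\pi_{min}^{-1/2}\exp\Big(CH+C\sqrt{a(n_0)}\sum_k\lambda_k+C\tau\sum_k\lambda_k^2\Big).
\]
\end{lemma}
\begin{proof}
Condition on $x_{n_0}=x$ and $Y_{n_0}=i$. The maps $T_{k,j}(z)=z+a(k)(F(z,j)-z)$ send $\B$ into itself and satisfy
\begin{equation}\label{bilip}
\big(1-(1+L_3)a(k)\big)\|z-z'\|\leq\|T_{k,j}(z)-T_{k,j}(z')\|\leq e^{L_3a(k)}\|z-z'\|.
\end{equation}
A path $i=i_{n_0},\ldots,i_{n-1}$ determines the iterates by $x_{k+1}=T_{k,i_k}(x_k)$. The conditional expectation to be bounded is
\[
Z=\sum_{\text{paths}}\ \prod_{k=n_0}^{n-2}p_{x_k}(i_{k+1}|i_k)\prod_{k=n_0}^{n-1}e^{\lambda_kg(x_k,i_k)}.
\]

We first spread out the initial point. Let $\eta=\frac12a(n)e^{-L_3b_{n_0}(n-1)}$ and $\B'=(1-\eta)x+\eta\B\subset\B$. For $z\in\B'$, follow the same path from $z_{n_0}=z$, setting $z_{k+1}=T_{k,i_k}(z_k)$. By (\ref{bilip}), $\|z_k-x_k\|\leq a(n)\leq a(k)$, and so $\|z_{k+1}-x_k\|\leq3a(k)$. As $\pi$ is constant, $g(\cdot,j)$ is $2G$-Lipschitz. Together with (\ref{lipdens}), this gives
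\begin{equation}\label{shadow}
p_{x_k}(j|i_k)\leq p_{z_{k+1}}(j|i_k)+3La(k)\pi(j),\qquad g(x_k,i_k)\leq g(z_k,i_k)+C\sqrt{a(n_0)}.
\end{equation}

Give $\B\times S$ the product of the uniform distribution and $\pi$. On its $L^2$ space define
\begin{align*}
(\mathsf T_kh)(z,j)&=h(T_{k,j}(z),j),\qquad\qquad(\mathsf E_kh)(z,j)=e^{\lambda_kg(z,j)}h(z,j),\\
(\mathsf Q_kh)(z,j)&=\sum_{j'}\big(p_z(j'|j)+3La(k)\pi(j')\big)h(z,j'),
\end{align*}
and let
\[
\Psi=\mathsf E_{n_0}(\mathsf T_{n_0}\mathsf Q_{n_0}\mathsf E_{n_0+1})\cdots(\mathsf T_{n-2}\mathsf Q_{n-2}\mathsf E_{n-1})\mathbf 1.
\]
Expanding $\Psi(z,i)$ as a sum over paths and using (\ref{shadow}), we find
\[
Z\leq e^{C\sqrt{a(n_0)}\sum_k\lambda_k}\,\Psi(z,i)\qquad\forall\ z\in\B'.
\]
The set $\B'\times\{i\}$ has measure $\eta^d\pi(i)$. Hence
\begin{equation}\label{Z}
Z\leq e^{C\sqrt{a(n_0)}\sum_k\lambda_k}\,\eta^{-d/2}\pi_{min}^{-1/2}\|\Psi\|_{L^2}.
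\end{equation}

It remains to bound the operator norms. A $K$-Lipschitz map multiplies volume by at most $K^d$. Apply this to the inverse of $T_{k,j}$. By (\ref{bilip}) and $(1+L_3)a(k)\leq1/2$,
\[
\|\mathsf T_k\|\leq\big(1-(1+L_3)a(k)\big)^{-d/2}\leq e^{(1+L_3)da(k)}.
\]
The operator $\mathsf Q_k\mathsf E_{k+1}$ acts separately for each $z$. Lemma \ref{lem-operator} of Appendix A applies both to $P_z$ and to the matrix with all rows equal to $\pi$. It gives
\[
\|\mathsf Q_k\mathsf E_{k+1}\|\leq(1+3La(k))\,e^{C\tau\lambda_{k+1}^2}.
\]
Finally, $\|\mathsf E_{n_0}\|\leq e^{2\lambda_{n_0}}\leq e^{1+\lambda_{n_0}^2}$. Multiply these bounds in (\ref{Z}), and note that $1+d\log(1/\eta)\leq CH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-conc}(b)]
Take $\lambda_k=\lambda w_k$ in Lemma \ref{lem-volume}, use (\ref{weights}), and optimize Chernoff's bound over $\lambda$. This gives
\[
P\Big(\sum_kw_kg_k>\delta+C\sqrt{a(n_0)}\Big)\leq\pi_{min}^{-1/2}e^{CH-c\delta^2/(\tau\beta)}.
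\]
Now apply (\ref{reduction}), in which $D_{k+1}=0$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm-main}]
The error never exceeds $2$. Integrating the tail in Theorem \ref{thm-conc}(a) gives
\begin{equation}\label{mean}
E\|x_n-x^*\|\leq e^{-\mu b_{n_0}(n-1)}E\|x_{n_0}-x^*\|+C\Big(\sqrt{a(n_0)\tau}+a(n_0)L\tau^2\Big).
\end{equation}
With a constant stepsize this proves (a).

For (b), take $a(k)=K/(k+K)$ with $K=3/\mu$, and use the last iterate. Let $\psi(n)=\sqrt{\tau/n}+L\tau^2/n$ and $y_n=E\|x_n-x^*\|/\psi(n)$. For $n\geq2K$ put $n_0=\lfloor n/2\rfloor$. Then $a(n_0)\leq3K/n$, $\psi(n_0)\leq3\psi(n)$, and
\[
\mu b_{n_0}(n-1)\geq3\log\frac{n+K}{n_0+K}\geq3\log\frac32.
\]
So (\ref{mean}) gives $y_n\leq\frac89y_{n_0}+C$. Since $y_n\leq C$ for $1\leq n<2K$, we have $\sup_ny_n\leq C$.

For (c), in view of (a), it is enough to show $\cE_0(a)\leq C\sqrt{(d+L)a\tau}$. This is trivial if $a>1/(2+2L_3)$. Otherwise sum (\ref{onestep}) over $0\leq k<n$ with $\kappa=\sqrt a$, to get
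\[
\frac1n\sum_{k<n}\|x_k-x^*\|\leq\frac{2}{\mu an}+C\sqrt a+\frac1{\mu n}\sum_{k<n}g_k.
\]
Apply Lemma \ref{lem-volume} with $n_0=0$ and $\lambda_k=\sqrt{(d+L)a/\tau}$. Here $H=(d+L)an+d\log(2/a)$. For a sufficiently large constant $C'$, depending only on $\alpha$ and $L_3$, Markov's inequality gives
\[
P\Big(\frac1n\sum_{k<n}g_k>C'\sqrt{(d+L)a\tau}\Big)\leq\pi_{min}^{-1/2}(2/a)^{Cd}\,e^{-(d+L)an}.
\]
The right side tends to zero as $n\to\infty$, and $|g_k|\leq2$. Taking expectations completes the proof.
\end{proof}

\noindent\textbf{Remark 3:} Take $d=2$ and $0<L\leq2$ in Example 2, and fix $\omega=L/q$. This is one scheme, independent of $a$, and it agrees with (\ref{ex2}) for all small $a$. By Lemma \ref{lem-ex2}, its bias is at least $caL\tau^2$ for all small $a$. Yet by Theorem \ref{thm-main}(c), its steady state error is $O(\sqrt{a\tau})$ for every $a$. So the first order coefficient of the bias does not decide whether the quadratic term ever dominates.

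\section{Some Consequences}\label{sec-conseq}

We first return to the constant $c_1$. Suppose that (\ref{conc-a}) held throughout $\cC$ with $Ca(n_0)L\tau^2$ replaced by $a(n_0)c_1$. Integrating the tail would give $\cE(a)\leq C\sqrt{a\tau}+ac_1$. For $L\tau\geq1$, take $a=1/(L\tau^2)$ in Theorem \ref{thm-main}(a) to get
\[
c\leq\frac{C}{\sqrt{L\tau}}+\frac{c_1}{L\tau^2}.
\]
So $c_1\geq cL\tau^2$ as soon as $L\tau$ exceeds a constant. In this sense the Poisson equation gives the right order.

The same obstruction limits the time from which any `all time' guarantee can be in force, whatever its form.

\begin{corollary}\label{cor-samples}
Let $d\geq2$ and $\tau\geq16$, and let $\varepsilon>0$ be smaller than a suitable absolute constant. The least $n$ with $\cE^*(n)\leq\varepsilon$ is of order $\tau/\varepsilon^2+L\tau^2/\varepsilon$. Moreover, suppose that for some non-increasing stepsizes and some $n_1\geq1$, every scheme in $\cC$ satisfies
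\[
P\Big(\sup_{n\geq n_1}\|x_n-x^*\|>\varepsilon\Big)\leq\varepsilon.
\]
Then $n_1\geq c(\tau/\varepsilon^2+L\tau^2/\varepsilon)$.
\end{corollary}
\begin{proof}
The first claim restates Theorem \ref{thm-main}(b). Since errors are at most $2$, the displayed bound implies $\cE^*(n_1)\leq3\varepsilon$. This gives the second.
\end{proof}

The quadratic term is a cost of updating at every step, and a different algorithm can avoid it. Batching and infrequent adaptation are well known devices \citep{Beznosikov,Chimisov}, and we include the short calculation to show the separation. Hold the iterate at a value $y_l$ for a block of $m$ steps, during which the chain runs with kernel $P_{y_l}$. Let $\hat F_l$ be the mean of the $m$ observations $F(y_l,Y_k)+M_{k+1}$. Then set
\[
y_{l+1}=y_l+a(l)(\hat F_l-y_l),\qquad a(l)=\frac K{l+K},\quad K=\frac3\mu.
\]

\begin{corollary}\label{cor-batch}
Let $\varepsilon\in(0,1)$, $m=\lceil\tau/\varepsilon\rceil$ and $l=\lceil1/\varepsilon\rceil$. Then $E\|y_l-x^*\|\leq C\varepsilon$, after $O(\tau/\varepsilon^2)$ transitions, for every $L$. For fixed small $\varepsilon$, $d\geq2$ and $L=1$, this beats every non-increasing stepsize sequence in (\ref{iteration}) by a factor of order $\tau$ in the worst case.
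\end{corollary}
\begin{proof}
Within a block let $\xi_k=F(y_l,Y_k)-\bar F(y_l)$. For each unit vector $e$, the Poisson solution for $\langle e,\xi_k\rangle$ is bounded by $2\tau$, by Appendix B. Hence $\|E[\xi_k+\cdots+\xi_{k'}|\cF_k]\|\leq4\tau$ for $k\leq k'$ in the block. It follows that
\[
E\Big\|\sum_k\xi_k\Big\|^2\leq2\sum_kE\Big\langle\xi_k,\sum_{k'\geq k}\xi_{k'}\Big\rangle\leq16m\tau.
\]
Also $E\|\sum_kM_{k+1}\|^2\leq4m$. Thus, given the past at the start of the block, $\hat F_l-\bar F(y_l)$ has mean of norm at most $4\varepsilon$ and second moment at most $40\varepsilon$.

Let $v_l=E\|y_l-x^*\|^2$. Expanding the square and applying Young's inequality to the cross term gives
\[
v_{l+1}\leq(1-\mu a(l))v_l+Ca(l)\varepsilon^2+Ca(l)^2\varepsilon\leq\Big(1-\frac3{l+K}\Big)v_l+\frac{C\varepsilon^2}{l+K}+\frac C{(l+K)^3}.
\]
By induction, $v_l\leq C(\varepsilon^2+(l+K)^{-2})$. The comparison follows from Corollary \ref{cor-samples}.
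\end{proof}

\section{An Application to Reinforcement Learning}\label{sec-apps}

Example 1 can be read as policy evaluation while the policy reacts to the current estimates. Consider a decision process on the six states in which the action names the next state. Give it two running costs, collected in the vector $f(i)\in\R^2$, as with an objective and a constraint. TD(0) with discount factor $\gamma\in(0,1)$ and the single constant feature, applied to both costs, is
\[
r_{n+1}=r_n+a(n)\big(f(Y_n)+\gamma r_n-r_n\big).
\]
Then $x_n=(1-\gamma)r_n$ obeys (\ref{average}) with stepsizes $(1-\gamma)a(n)$. Let the policy choose action $j$ in state $i$ with probability $p_{x_n}(j|i)$. The proof of Theorem \ref{thm-main}(b) now gives:

\begin{corollary}
Let $\tau\geq16$ and $L\tau\geq1$. Fix $n$, non-increasing stepsizes in $(0,1]$, and the weights of a convex combination $\bar r_n$ of $r_0,\ldots,r_n$. There are an initial condition and a family of policies, $L$-Lipschitz in $(1-\gamma)r$, such that:
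\begin{enumerate}[(a)]
\item every policy in the family satisfies (\ref{hit}) and has the same TD fixed point $r^*=0$;
\item $(1-\gamma)E\|\bar r_n-r^*\|\geq c\min\{1,\ L\tau^2/n\}$, for an absolute constant $c>0$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remark 4:} The mechanism needs $F(x^*,i)\neq x^*$ for some states $i$. This is typical under function approximation. In tabular Q-learning $F(Q^*,i)=Q^*$ for every state-action pair $i$, and we make no claim about that algorithm.

\section{Conclusions}

Control of the noise by the iterate costs a second factor of the hitting time. When the stationary distribution is fixed, the dimension limits that cost. Several points remain open. We have worked in the Euclidean norm with $d\geq2$, and have not tracked the dependence on $1-\alpha$. For a fixed stationary distribution, our matching bounds concern constant stepsizes, $L\leq d$ and no martingale noise. The best decreasing stepsizes for that class are not determined here. It would also be useful to know whether stepsizes chosen from the data can avoid the quadratic term without knowledge of $\tau$.

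\appendix
\section{Appendix A: An Operator Inequality}

The following is a crude form of estimates in \citet{Lezaud} and \citet{Fan}. Norms and standard deviations are those of $L^2(\pi)$.

\begin{lemma}\label{lem-operator}
Let $P$ be a stochastic matrix with stationary distribution $\pi$ that satisfies (\ref{gap}), with $\tau\geq1$. Let $|g|\leq2$ and $\pi(g)=0$. Then $\|P(e^{\lambda g}\phi)\|\leq e^{C\tau\lambda^2}\|\phi\|$ for all $\phi$ and all $\lambda\geq0$, with $C$ absolute.
\end{lemma}
\begin{proof}
For $\lambda>1$, use $\|P\|\leq1$ and $e^{2\lambda}\leq e^{2\lambda^2}$. Let $\lambda\leq1$, $\|\phi\|=1$ and $h=e^{\lambda g}\phi$. Then $\|h-\phi\|\leq C\lambda$, so $\sd(\phi)\leq\sd(h)+C\lambda$. With $m=\pi(\phi)$, the condition $\pi(g)=0$ gives
\[
\pi(g\phi^2)=\pi\big(g(\phi-m)(\phi+m)\big)\leq4\sd(\phi).
\]
Hence $\|h\|^2\leq1+2\lambda\pi(g\phi^2)+C\lambda^2\leq1+8\lambda\sd(h)+C\lambda^2$. By (\ref{gap}),
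\[
\|Ph\|^2\leq\|h\|^2-\frac{\sd(h)^2}\tau\leq1+(16\tau+C)\lambda^2.\qedhere
\]
\end{proof}

\section{Appendix B: Hitting Times and Lipschitz Constants}

\noindent\textbf{Part (i) - The Poisson Equation}

\medskip
\noindent Let $T=\min\{k\geq1:Y_k=i_0\}$ for the frozen chain. If $h(i_0)=0$, optional stopping gives $h(i)=E_i\sum_{k<T}(h-P_xh)(Y_k)$. So by (\ref{hit}),
\begin{equation}\label{green}
\|h\|_\infty\leq\tau\|h-P_xh\|_\infty.
\end{equation}
The Poisson equation has a solution for every centered right side, since the chain is finite and irreducible. Inequality (\ref{green}) gives the first bound in (\ref{poisson}).

For the second, put $h=V(x,\cdot)-V(z,\cdot)$ and
\[
\chi=\hat g(x,\cdot)-\hat g(z,\cdot)+(P_x-P_z)V(z,\cdot).
\]
Then $\|\chi\|_\infty\leq(G+2L\tau)\|x-z\|$ by (\ref{lip}). The function $h-P_xh$ differs from $\chi$ by a constant and has $\pi_x$-mean zero. So it equals $\chi-\pi_x(\chi)$, and (\ref{green}) gives the claim.

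\bigskip
\noindent\textbf{Part (ii) - The Examples}

\begin{proof}[Proof of Lemma \ref{lem-design}]
All transitions between a probe state and an output state have positive probability, so the kernel is irreducible. Under the stated $\pi_x$, the flows into and out of $(\sigma,\ell)$ both equal $q\nu_x(\ell)/4$. By (\ref{fair}), the flows into and out of $s$ both equal $q/4$. So $\pi_x$ is stationary.

Let $i_0$ be the output state $+1$. Each jump out of a probe reaches $i_0$ with probability at least $1/4$. So on average at most $8$ jumps are needed, each taking mean time $1/q$. This gives (\ref{hit}).

Write $P_x=(1-q)I+qJ$. The stochastic matrix $J$ preserves $\pi=\pi_x$, and $J(i,j)=2\pi(j)$ when $i$ is an output state and $j$ a probe state. Each of these two groups has mass $1/2$. If $\pi(h)=0$, then in $L^2(\pi)$,
\begin{align*}
\langle h,h-Jh\rangle&=\frac12\sum_{i,j}\pi(i)J(i,j)(h(i)-h(j))^2\geq\sum_{i\ \text{output},\ j\ \text{probe}}\pi(i)\pi(j)(h(i)-h(j))^2\\
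&=\frac12\|h\|^2+2\Big(\sum_{i\ \text{output}}\pi(i)h(i)\Big)^2\geq\frac12\|h\|^2.
\end{align*}
Since $\|Jh\|\leq\|h\|$, we get $\|P_xh\|^2\leq\|h\|^2-2q(1-q)\langle h,h-Jh\rangle\leq(1-q/2)\|h\|^2$. This implies (\ref{gap}).
\end{proof}

In Example 1, the derivatives of $\nu_x$ and $\rho_x$ with respect to $\vartheta$ are bounded by $1/4$ and $2\sqrt2/5<1$ respectively. Recall that $q\omega\leq L/2$. An entry of $P_x$ leading to a probe state is therefore Lipschitz with constant $q\omega/8\leq L/16$. An entry leading to an output state is Lipschitz with constant $q\omega/2\leq L/4$. The stationary probabilities of these states are at least $1/16$ and $1/4$ respectively. So (\ref{lipdens}) holds with $\pi_x$ in place of $\pi$, and summing over $j$ gives (\ref{lip}).

\end{document}
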